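# Approximating Is Not Enumerating: Transcript Fragility in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Transcript fragility measures how wrong a monotone explanation can be, per unit of monotonicity violation, while matching an ablation record. It is a ratio-cut problem on all $2^n$ masks, and existing methods either build that graph or return only a lower bound. We show that whenever fragility is finite, it has a fully polynomial randomized approximation scheme in the size of the record. The scheme works at every mask density bounded away from zero and one, and it returns a nearly worst response. The main tool is a deterministic algorithm for exact minimum cuts between listed masks of the directed hypercube, polynomial in the dimension and the list lengths. We also show that an exactly worst response is a small monotone formula with a short list of exceptions. Warnings built on the three usual backgrounds can miss by a factor linear in the number of queries, even with exponentially many free labels. Exact fragility is #P-hard, approximation within $2^{\sqrt n}$ is NP-hard at density $1/n$, and deciding finiteness is equivalent to monotone duality.

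## 1 Introduction

A few hundred ablations of thirty attention heads leave about a billion masks unobserved. Transcript fragility, introduced in *Finding Is Not Certifying* (Anonymous, n.d.; hereafter FINC), takes a worst case over all labelings of those masks. FINC computes it by cuts on the full lattice and restricts that benchmark to twelve units. For larger systems it optimizes a few labels over a fixed background, obtaining a lower bound called a warning. This leaves a question: *does the cost of determining fragility depend on the number of possible interventions, or only on the number performed?*

There are three computational tasks: deciding whether the coefficient is finite, approximating a finite coefficient, and evaluating it exactly. Their complexities differ. Our main result is that the second takes randomized polynomial time, with no restriction on the rank or overlap of the explanation or on the competing responses.

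A worst response turns out to have few descents and substantial error relative to the region where it errs. A polynomial-size sample therefore measures its error. Sampling leaves the graph exponential, however, because paths between sampled masks run through unsampled ones. FINC shows that discarding boundary edges can change a finite ratio into an infinite one. We keep every edge and solve the cut problem implicitly.

**Table 1: What is inherited and what is proved here.** Appendix F gives details.

| Object | Earlier work | Result here |
|---|---|---|
| Fragility computation | Exponential exact method; lower warnings (FINC) | Polynomial-time $(1\pm\varepsilon)$ estimate and witness; hardness of stronger guarantees |
| Worst completions | Exact examples (FINC); label switching (Goldreich et al., 2000) | Polynomial-size optimum for every identifying record |
| Algorithms on an implicit cube | Undirected connectivity under faults (Dvořák et al., 2010) | Exact directed minimum cuts |
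| Fixed backgrounds | Valid lower bounds (FINC) | Worst-case approximation factor $\Theta(q)$ for $q$ observations |

## 2 What a worst completion looks like

Masks are subsets of $[n]$. A record $\Gamma=(P,N)$ lists positive (harmful) and negative (harmless) masks, with $\varnothing\in N$. Put $q=|P|+|N|$; unlike FINC, we count the empty mask. A *completion* is a Boolean response $B$ matching these labels. Write $\downarrow$ and $\uparrow$ for closure under subsets and supersets.

For a rational density $p\in(0,1)$, put $\bar p=1-p$. Masks and upward edges have weights

$$\nu(x)=p^{|x|}\bar p^{\,n-|x|},\qquad \pi(x,x\cup\{i\})=\frac1n\,p^{|x|}\bar p^{\,n-1-|x|}. \tag{1}$$

A *descent* is an upward edge on which $B$ changes from one to zero. For a monotone completion $g$, transcript fragility is

$$\beta_\Gamma=\max_{B\text{ a completion}}\frac{e(B,g)}{\eta(B)},\qquad e(B,g)=\nu\{B\ne g\},\quad \eta(B)=\pi(\text{descents of }B). \tag{2}$$

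We use $0/0=0$, and a positive number divided by zero is infinite.

Call the record *identifying* if $g$ is its only monotone completion. Equivalently, $\downarrow N$ and $\uparrow P$ partition the cube. These are precisely the records with finite fragility (FINC, Proposition 7), and they determine $g$ without further input.

FINC's warnings maximize (2) over completions of the form

$$B(x)=h(x)\quad\text{for all }x\notin S, \tag{3}$$

where the background $h$ is monotone and the active set $S$ contains the observations. This format is expressive enough to contain the true optimum.

**Theorem 1 (Small optimal completions).** *Fix a rational $a\in(0,1/2]$. There is a constant $C=C(a)$ with the following property. For every identifying record and $p\in[a,1-a]$, the maximum in (2) is attained in the form (3), where $|S|\le(2nq)^C$ and $h$ is a monotone CNF or DNF with at most $(2nq)^C$ clauses or terms.*

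*For $p=1/2$, the completion can be chosen with at most $nq$ descents, $|S|\le(2n+1)q$, and at most $(2n^2+2n+1)q$ clauses or terms.*

The optimization splits into separate problems on $\downarrow N$ and $\uparrow P$. In each, a routing inequality confines the descents of an optimum to $O(\log(2nq))$ consecutive levels. Edge weights there differ by polynomial factors, which bounds the number of descents. Switching labels then produces the background. Appendices A and B contain the proof.

### 2.1 The cost of fixing the background

Let $\underline\beta_S$ be the best ratio in (3) over the backgrounds $h\in\{0,1,g\}$ used by FINC.

**Proposition 2 (Fixed backgrounds lose a linear factor).** *Let $p=1/2$. Every identifying record with $q\le2^{n-1}$ satisfies $\beta_\Gamma\le2q\,\underline\beta_S$ for every active set $S$. Conversely, for each integer $1\le t\le n/2-2$, some identifying record with $g\equiv0$ and $q=2^t+2$ satisfies*

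$$\beta_\Gamma\ge\frac{q-2}{8}\,\underline\beta_S\qquad\text{whenever }|S|\le\frac{2^n}{4nq}.$$

For polynomial $q$, freeing an inverse-polynomial fraction of the cube can thus leave the same worst-case loss as freeing nothing. Theorem 1 removes that loss with $O(nq)$ active masks by allowing the background to change. The proof is in Appendix D.

## 3 What can be computed without the lattice

**Theorem 3 (Polynomial-time approximation of fragility).** *Fix a rational $a\in(0,1/2]$. Given an identifying record, a rational $p\in[a,1-a]$, and $\varepsilon,\delta\in(0,1)$, a randomized algorithm returns a number $\widehat\beta$ and a completion $\widehat B$ such that, with probability at least $1-\delta$,*

$$(1-\varepsilon)\beta_\Gamma\le\widehat\beta\le(1+\varepsilon)\beta_\Gamma,\qquad \frac{e(\widehat B,g)}{\eta(\widehat B)}\ge(1-\varepsilon)\beta_\Gamma. \tag{4}$$

*Its running time is polynomial in $n$, $q$, $1/\varepsilon$, $\log(1/\delta)$, and the bit length of $p$. The completion is returned as a monotone formula with a list of exceptions.*

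The algorithm samples from the explanation, rounds edge weights to integers, and solves a sequence of cut problems. It never queries the network. Appendix C gives the algorithm and proof.

**An upper bound becomes available.** On the event (4), every completion satisfies

$$e(B,g)\le\frac{\widehat\beta}{1-\varepsilon}\,\eta(B).$$

A lower warning cannot be used in this inequality. The coefficient may still be enormous, so computing it does not replace behavioral validation.

### 3.1 Exact cuts in an implicit cube

For a family $W$ of masks, let $\partial W$ be the upward edges whose tail is outside $W$ and whose head is inside. These are the descents of $1-\mathbf1_W$.

Given a target list $Z$ and an edge list $F$, let $R(F)$ be the masks that reach $Z$ by an upward path avoiding $F$. Paths of length zero are allowed. Multisets are listed and counted with repetition.

**Theorem 4 (Implicit minimum cut).** *Let $X$ be a multiset of masks, $Z$ a list of masks, and $c$ a positive integer capacity on upward edges. A deterministic algorithm finds an edge list $F$ such that $F=\partial R(F)$ and $R(F)$ minimizes*

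$$|X\cap W|+c(\partial W)\qquad\text{over all }W\supseteq Z. \tag{5}$$

*Its running time is polynomial in $n$, $|X|$, $|Z|$, and the cost of evaluating $c$.*

An integral flow of value at most $|X|$ uses at most $n|X|$ cube edges. Its residual network is therefore the directed cube with few alterations. To search it, we use the fact that a lexicographically first path adds coordinates in increasing order except next to a deleted edge. Appendix B gives the details.

**Contradictory records.** Some records have no monotone completion, including FINC's GPT-2 record. Theorem 4 computes exactly the fewest descents that any completion of such a record must have. Take $Z=N$, $c\equiv1$, and $n+1$ copies in $X$ of each positive mask. A minimizer contains no positive mask, since removing one saves $n+1$ and creates at most $n$ boundary edges. The optimum in (5) is therefore the required number.

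## 4 Which qualifications can be removed?

Theorem 3 is approximate, keeps the density away from the endpoints, and assumes finiteness. There is an obstruction to removing each qualification.

**Theorem 5 (Exact fragility is hard).** *For every fixed rational $p\in(0,1)$, computing $\beta_\Gamma$ is #P-hard. This holds for identifying records with $g\equiv0$ in which every nonempty observed mask leaves at most four units intact.*

At $p=1/2$, the reduction maps a graph $G$ with $k$ vertices and $i(G)$ independent sets to a record with

$$\beta_\Gamma=\frac{3\cdot2^k+i(G)-1}{2}. \tag{6}$$

**Theorem 6 (Sparse masks prevent approximation).** *At $p=1/n$, approximating $\beta_\Gamma$ within a factor $2^{\sqrt n}$ is NP-hard, even for identifying records with $g\equiv0$.*

At this density, a worst response can err on an exponentially rare event that encodes vertex cover.

**Proposition 7 (Finiteness is duality).** *Deciding whether $\beta_\Gamma<\infty$ is polynomial-time equivalent to monotone duality: deciding whether a monotone CNF and a monotone DNF define the same function.*

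This elementary equivalence determines the complexity without the promise. Duality on inputs of length $L$ is decidable in time $L^{O(\sqrt{\log L/\log\log L})}$ (Elbassioni et al., 2026). With Theorem 3, the same time suffices to approximate fragility at fixed density and accuracy, reporting infinity when appropriate. Kobayashi et al. (2026) reduce $v$-variable 3SAT to nonduality in time $2^{O(v^{2/3}(\log v)^{1/3})}$. The order of the exponent is therefore optimal under the randomized Exponential Time Hypothesis. Appendix E proves all three statements of this section.

**Scope.** The polynomial in Theorem 3 has a large degree that depends on $a$. We report no implementation and claim no practical speedup. All results concern compatible responses, and none shows that a trained network realizes a worst one.

## References

A. V. Anisimov and D. E. Knuth. Inhomogeneous sorting. *International Journal of Computer and Information Sciences*, 8, 1979.

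Anonymous. Finding is not certifying: Evidence reports for redundant mechanisms. Manuscript under review, n.d.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

E. Boros, T. Ibaraki, and K. Makino. Monotone extensions of Boolean data sets. In *ALT*, 1997.

J. Briët, S. Chakraborty, D. García-Soriano, and A. Matsliah. Monotonicity testing and shortest-path routing on the cube. *Combinatorica*, 32(1), 2012.

D. Chakrabarty and C. Seshadhri. Directed hypercube routing, a generalized Lehman–Ron theorem, and monotonicity testing. arXiv:2409.02206, 2024.

T. Dvořák, J. Fink, P. Gregor, V. Koubek, and T. Radzik. Efficient connectivity testing of hypercubic networks with faults. In *IWOCA*, 2010.

K. Elbassioni, R. Gajjala, and S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.

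U. Feige and M. Mahdian. Finding small balanced separators. In *STOC*, 2006.

L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8, 1956.

O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. *Combinatorica*, 20(3), 2000.

R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3), 1989.

J. Kleinberg. Detecting a network failure. In *FOCS*, 2000.

Y. Kobayashi, K. Kurita, and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3), 1979.

## A Where the descents of an optimum can lie

### A.1 Reduction to one side

Let $Z$ be a nonempty list of $m$ masks and put $D=\downarrow Z$. Call $W$ *feasible* if $Z\subseteq W\subseteq D$, and define

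$$\beta=\beta_p(Z)=\max_{W\text{ feasible}}\frac{\nu(D\setminus W)}{\pi(\partial W)}. \tag{7}$$

If $W\ne D$, an upward path from $D\setminus W$ to $Z$ crosses $\partial W$. Hence $\beta$ is finite, and it is positive exactly when $Z\ne D$. An empty list has value zero.

**Lemma 8 (Splitting).** *For an identifying record,*

$$\beta_\Gamma=\max\bigl\{\beta_p(N),\ \beta_{\bar p}(\{[n]\setminus x:x\in P\})\bigr\}.$$

*Proof.* Given a completion $B$, let $W$ be its negative masks in $D=\downarrow N$. Its errors in $D$ are $D\setminus W$, and its descents inside $D$ are $\partial W$. The error in $D$ is thus at most $\beta_p(N)$ times the descent weight inside $D$.

Complementing masks and labels, and exchanging $p$ with $\bar p$, preserves errors, descents, and weights. This gives the corresponding inequality on $\uparrow P$. The two sets of descents are disjoint, so adding the inequalities proves the upper bound.

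Conversely, for feasible $W$ on the negative side, $1-\mathbf1_W$ is a completion with the ratio in (7). The positive side is symmetric. ∎

The definition of $R$ gives

$$Z\subseteq R(F)\subseteq D,\qquad \partial R(F)\subseteq F,\qquad R(\partial W)\subseteq W\quad\text{for }W\supseteq Z. \tag{8}$$

When $Z\ne D$, every optimal $W$ consequently equals $R(\partial W)$. Otherwise $R(\partial W)$ would have a larger numerator and no larger denominator.

### A.2 A weighted face inequality

Put $\kappa_d=(n/d)p^{1-d}$. For a face $Q$ of the cube, let $\partial_QW$ be the edges of $\partial W$ with both endpoints in $Q$.

**Lemma 9 (Faces).**

*(i) If $Q$ has dimension $d\ge1$ and its top belongs to $W$, then $\nu(Q\setminus W)\le\kappa_d\,\pi(\partial_QW)$.*

*(ii) If $Z\ne D$, $W$ is optimal in (7), $y\in W$, and $\downarrow y\not\subseteq W$, then $\beta\le\kappa_{|y|}$.*

*Proof.* (i) Route mass $\nu(x)$ from each $x\in Q$ to the top, adding the missing coordinates in uniformly random order. The mass passing from face level $j$ to level $j+1$ is

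$$\nu(Q)\Pr[\mathrm{Bin}(d,p)\le j]\le\nu(Q)\binom{d-1}{j}\bar p^{\,d-1-j}.$$

The inequality is a union bound: at least $d-1-j$ of the first $d-1$ free coordinates must be absent.

By symmetry, this mass is shared equally by $d\binom{d-1}{j}$ edges. Each has weight $\nu(Q)p^j\bar p^{\,d-1-j}/n$, so its load divided by its weight is at most $(n/d)p^{-j}\le\kappa_d$. All mass starting outside $W$ crosses $\partial_QW$.

(ii) Put $Q=\downarrow y$ and $W'=W\cup Q$. Then $W'$ is feasible and $\partial W'\subseteq\partial W\setminus\partial_QW$. Subtracting $\nu(D\setminus W')\le\beta\pi(\partial W')$ from the corresponding equality for $W$ gives

$$\nu(Q\setminus W)\ge\beta\,\pi(\partial_QW).$$

Since $\partial_QW$ is nonempty, (i) proves the claim. ∎

### A.3 Localization

Put $\sigma=\sum_{z\in Z}\nu(\downarrow z)=\sum_{z\in Z}\bar p^{\,n-|z|}$, so that $\nu(D)\le\sigma$.

**Lemma 10 (Few descents at a known scale).** *Suppose $Z\ne D$ and $p\in[a,1-a]$. In polynomial time one can compute a rational $w>0$ and an integer $K\le(2nm)^{O_a(1)}$ such that every optimal $W$ satisfies*

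$$\beta w\ge\sigma/K,\qquad \pi(f)\ge w\quad(f\in\partial W),\qquad |\partial W|\le K. \tag{9}$$

*For $p=1/2$, also $|\partial W|\le nm$.*

*Proof.* Let $\ell=\max_{z\in Z}|z|\ge1$, and put

$$\mu=\bar p^{\,n-\ell},\qquad w_*=p^{\ell-1}\bar p^{\,n-\ell}/n.$$

Then $\mu\le\nu(D)\le\sigma\le m\mu$. An edge whose head has size $\ell-j$, with $j\ge0$, has weight $w_*(\bar p/p)^j$. This lies between $w_*a^j$ and $w_*a^{-j}$.

Let $t\ge1$ be the least integer with $(1-a)^t\le1/(2m)$. Consider the feasible set

$$W_0=Z\ \cup\bigcup_{z\in Z:\ |z|\le\ell-t}\downarrow z.$$

Every edge of $\partial W_0$ enters a member of $Z$ of size greater than $\ell-t$. Thus $\pi(\partial W_0)\le nm\,w_*a^{-t}$.

We claim that $\nu(D\setminus W_0)\ge\mu a^t$.

- If $\ell<t$, then $W_0=Z\ne D$, and each mask of $D$ has weight at least $\mu a^\ell\ge\mu a^t$.
- If $\ell\ge t$, each face in the union has mass at most $\mu\bar p^{\,t}\le\mu/(2m)$. Each remaining member of $Z$ has mass at most $\mu(1-a)^\ell\le\mu/(2m)$. Hence $\nu(D\setminus W_0)\ge\mu/2\ge\mu a^t$.

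With $H=nm\,a^{-2t}$, it follows that

$$\beta\ge\frac{\mu}{Hw_*}=\frac{np^{1-\ell}}{H}. \tag{10}$$

Now let an edge of an optimal $\partial W$ have a head of size $\ell-j$. Lemma 9(ii) gives $\beta\le np^{1-\ell+j}$. By (10), $(1-a)^j\ge p^j\ge1/H$.

Let $j_0$ be the largest integer with $(1-a)^{j_0}\ge1/H$, and set

$$w=w_*a^{j_0},\qquad K=\lceil mHa^{-j_0}\rceil.$$

Every edge of $\partial W$ has weight at least $w$, and (10) gives $\beta w\ge\mu a^{j_0}/H\ge\sigma/K$. Moreover,

$$w|\partial W|\le\pi(\partial W)\le\sigma/\beta\le Kw.$$

Both $t$ and $j_0$ are $O_a(\log(2nm))$, which bounds $K$.

Finally, the feasible set $Z$ has the largest numerator in (7), so optimality forces $\pi(\partial W)\le\pi(\partial Z)$. At $p=1/2$ this gives $|\partial W|\le|\partial Z|\le nm$. ∎

## B Implicit paths, cuts, and backgrounds

### B.1 Upward paths with deleted edges

**Lemma 11 (Reachability).** *Given masks $x,y$ and an edge list $F$, one can find an upward path from $x$ to $y$ avoiding $F$, or report that none exists, in time polynomial in $n$ and $|F|$.*

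*Proof.* Let $T$ consist of $x$, $y$, and all Hamming neighbors of endpoints of edges in $F$. Then $|T|\le2+2n|F|$.

For $u\subsetneq v$, the *sorted path* from $u$ to $v$ adds the elements of $v\setminus u$ in increasing order. Build a digraph on $T$ with an arc $u\to v$ whenever this path avoids $F$. A path from $x$ to $y$ in this digraph expands to a valid cube path.

Conversely, suppose a valid cube path exists. Choose one whose sequence of added coordinates is lexicographically least. Suppose it visits

$$u,\quad u\cup\{j\},\quad u\cup\{i,j\}\qquad\text{with }i<j.$$

Exchanging these steps gives a smaller sequence, so one of the two replacement edges belongs to $F$. Either $u$ or $u\cup\{i,j\}$ is therefore an endpoint of an edge of $F$. In both cases $u\cup\{j\}\in T$.

Cutting the path at all such positions leaves sorted paths between members of $T$. Searching the small digraph thus solves the problem. ∎

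In particular, membership in $R(F)$ is decidable in polynomial time.

### B.2 Proof of Theorem 4

Add a source and a sink to the directed cube. Join the source to each mask of $X$, with its multiplicity as capacity. Join each member of $Z$ to the sink with infinite capacity. A finite cut whose sink side contains exactly the masks $W$ has $W\supseteq Z$ and capacity (5).

Run the augmenting-path algorithm of Ford & Fulkerson (1956), augmenting by one unit at a time. There are at most $|X|$ augmentations. At every stage the flow is integral and the network is acyclic, so the flow decomposes into at most $|X|$ source–sink paths. At most $n|X|$ cube edges carry flow, and we store only those. The set $F_0$ of saturated cube edges is among them, because capacities are positive.

Let $T$ contain $X$, $Z$, and the endpoints of all cube edges carrying flow. Form an explicit digraph on $T$, the source, and the sink, with these arcs:

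- all residual arcs incident to the source or sink;
- the reverse of every cube edge carrying flow;
- an arc $u\to v$ whenever an upward path from $u$ to $v$ avoids $F_0$.

Lemma 11 constructs this graph in polynomial time. Each arc represents a residual path. Conversely, every residual arc other than an upward cube edge has both endpoints in the explicit graph. Reachability between its vertices is therefore the same as in the full residual network.

If the sink is reachable from the source, expand an explicit path, remove cycles, and augment. The expanded path has polynomial length.

Otherwise let $W$ be the masks that can reach the sink in the residual network. By max-flow/min-cut, $W$ minimizes (5) and every edge of $\partial W$ is saturated. The endpoints of saturated edges lie in $T$, so the explicit graph lets us list $F=\partial W$.

By (8), $R(F)\subseteq W$ and $\partial R(F)\subseteq F$. Thus $R(F)$ is also a minimizer, and positivity of the capacities forces $\partial R(F)=F$. ∎

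### B.3 Recovering a background and proof of Theorem 1

**Lemma 12 (Normal form).** *Given an edge list $F$, put $W=R(F)$. In polynomial time one can list a family $\Delta$ of at most $2|F|$ masks such that $W'=W\mathbin\triangle\Delta$ is closed under subsets. One can also list the maximal members of $W'$, of which there are at most $m+2(n+1)|F|$.*

*Proof.* We use the switching argument of Goldreich et al. (2000). Start with $1-\mathbf1_W$. For $i=1,\dots,n$, exchange the endpoint labels of every current descent in direction $i$.

This step cannot increase the number of descents in another direction $j$. Consider an $(i,j)$-square whose lower and upper $i$-edges carry $s$ and $s'$ positive labels. It has at least $\max(s-s',0)$ descents in direction $j$. After both $i$-edges are sorted, it has exactly that many.

The final response is therefore monotone, and there are at most $|\partial W|\le|F|$ exchanges in total. Let $\Delta$ be the masks whose final labels differ from their initial labels. At each stage, every descent belongs to $F$ or touches a previously changed mask. Lemma 11 thus makes the procedure polynomial.

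Suppose $y$ is maximal in $W'$ and $y\notin Z\cup\Delta$. Then $y\in R(F)\setminus Z$. The next mask on an $F$-avoiding path from $y$ to $Z$ lies in $W\setminus W'\subseteq\Delta$. Every maximal member consequently lies in $Z$, in $\Delta$, or immediately below a member of $\Delta$. Testing these candidates and their upper neighbors gives the list. ∎

The response $1-\mathbf1_W$ agrees outside $\Delta$ with the monotone CNF

$$h(x)=\bigwedge_{y\text{ maximal in }W'}\ \bigvee_{i\notin y}\mathbf1\{i\in x\}.$$

To prove Theorem 1, choose an optimal $W$ on the better side of Lemma 8. Apply Lemma 12 with $F=\partial W$, whose size is bounded by Lemma 10, and take $S=P\cup N\cup\Delta$. If $Z=D$, use $F=\varnothing$. On the positive side, undoing the complementation turns the CNF into a DNF. The bounds for $p=1/2$ follow from $|F|\le nq$. ∎

## C The approximation scheme and proof of Theorem 3

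We first approximate (7). If every lower neighbor of every member of $Z$ belongs to $Z$, then $Z=D$ and the value is zero. Otherwise obtain $w$ and $K$ from Lemma 10, and set

$$\gamma=\varepsilon/8,\qquad \omega=\gamma w,\qquad c(f)=\lceil\pi(f)/\omega\rceil,\qquad J=\lceil K/\gamma\rceil,$$

$$M=\left\lceil(J/\gamma)^2\bigl(2nJ+\ln(8/\delta)\bigr)\right\rceil.$$

### C.1 Algorithm

1. Perform $M$ independent trials of the sampler of Karp et al. (1989). Choose $z\in Z$ with probability $\nu(\downarrow z)/\sigma$. Form $x\subseteq z$ by including each element independently with probability $p$. Add $x$ to the multiset $X$ if $z$ is the first member of $Z$ containing it.
2. For each $\lambda=1,\dots,M$, apply Theorem 4 with capacities $\lambda c$. Call $\lambda$ *successful* if the minimum is less than $|X|$.
3. Let $\widehat\lambda$ be the largest successful value, and $\widehat W$ its returned minimizer. Output $\widehat W$ and $\widehat\beta=\widehat\lambda\sigma/(M\omega)$. If no value succeeds, output $D$ and zero.

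All steps take polynomial time. Large capacities cause no difficulty, since each flow has value at most $M$.

### C.2 Rounding and sampling errors

A trial adds any given $x\in D$ with probability $\nu(x)/\sigma$. Define

$$\psi(W)=\mathbb E|X\setminus W|=\frac{M\nu(D\setminus W)}\sigma,\qquad \theta=\frac{M\omega\beta}\sigma.$$

By (9), $\theta\ge M/J\ge1/\gamma$. Since $\pi\le\omega c$, every feasible $W$ satisfies

$$\psi(W)\le\theta\,c(\partial W). \tag{11}$$

Fix an optimal $W^*$. Its boundary edges have weight at least $w$, so $\omega c(f)\le(1+\gamma)\pi(f)$ on that boundary. Hence

$$\psi(W^*)\ge(1-\gamma)\theta\,c(\partial W^*). \tag{12}$$

There are at most $(n2^{n-1}+1)^{2J}\le4^{2nJ}$ edge sets of size at most $2J$. Hoeffding's inequality and a union bound give

$$\bigl|\,|X\setminus R(F)|-\psi(R(F))\,\bigr|\le\gamma M/J\le\gamma\theta\qquad\text{for all }|F|\le2J, \tag{13}$$

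except with probability at most $2\cdot4^{2nJ}\exp(-2M\gamma^2/J^2)\le\delta/4$. Assume (13).

### C.3 Correctness

We have $W^*=R(\partial W^*)$ and $1\le|\partial W^*|\le K$. Equations (12) and (13) imply

$$|X\setminus W^*|\ge(1-2\gamma)\theta\,c(\partial W^*).$$

Every positive integer below $(1-2\gamma)\theta$ is therefore at most $M$ and successful. Since $\gamma\theta\ge1$,

$$\widehat\lambda\ge(1-3\gamma)\theta\ge\theta/2. \tag{14}$$

Success of $\widehat\lambda$ means that $|X\setminus\widehat W|>\widehat\lambda\,c(\partial\widehat W)$. In particular $\widehat W\ne D$, and

$$1\le|\partial\widehat W|\le c(\partial\widehat W)\le M/\widehat\lambda\le2J.$$

Theorem 4 guarantees $\widehat W=R(\partial\widehat W)$, so (13) applies to this sample-dependent set. It gives

$$\psi(\widehat W)\ge(\widehat\lambda-\gamma\theta)\,c(\partial\widehat W). \tag{15}$$

Comparing (15) with (11) yields $\widehat\lambda\le(1+\gamma)\theta$. Together with (14), (15), and $\pi\le\omega c$, this proves

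$$(1-3\gamma)\beta\le\widehat\beta\le(1+\gamma)\beta,\qquad \frac{\nu(D\setminus\widehat W)}{\pi(\partial\widehat W)}\ge(1-4\gamma)\beta.$$

Run this procedure on both sides of Lemma 8 and keep the larger estimate. It satisfies the first part of (4). The chosen side has true value at least $\frac{1-3\gamma}{1+\gamma}\beta_\Gamma\ge(1-4\gamma)\beta_\Gamma$. Its completion therefore has ratio at least $(1-4\gamma)^2\beta_\Gamma\ge(1-\varepsilon)\beta_\Gamma$. Lemma 12 converts it to the promised form.

The two sampling events fail with total probability at most $\delta/2$. The remaining $\delta/2$ suffices to simulate all rational choices with polynomially many fair bits. ∎

## D Fixed backgrounds and proof of Proposition 2

At $p=1/2$, we have $\kappa_d=n2^{d-1}/d\le2^{n-1}$ for $1\le d\le n$. Apply Lemma 9(ii) to the head of a boundary edge of an optimum. With Lemma 8, this gives $\beta_\Gamma\le2^{n-1}$ for every identifying record.

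The proof of FINC's Theorem 8 shows that labeling all unobserved masks zero, or labeling them all one, attains a ratio of at least $(2^n-q)/(2(q-1))$. Both completions are available for every $S$. When $q\le2^{n-1}$, this gives $\underline\beta_S\ge2^{n-1}/(2q)$, proving the first claim.

For the second, choose disjoint $I_1,I_2\subseteq[n]$ with $|I_1|=t$ and $|I_2|=d=n-t-2\ge n/2$. Observe as negative the masks $\varnothing$, $[n]$, and $s\cup I_2$ for every $s\subseteq I_1$.

The completion with negative set $\{[n]\}\cup\downarrow(I_1\cup I_2)$ has error $3/4-2^{-n}\ge1/2$. Its only descents enter $[n]$, with total weight $2^{1-n}$. Thus $\beta_\Gamma\ge2^{n-2}$.

Now suppose $|S|\le2^n/(4nq)\le2^d/n$.

**Background one.** The negative set $W$ lies in $S$. The $2^t$ faces $Q_s=\{s\cup y:y\subseteq I_2\}$ are disjoint, have tops in $W$, and satisfy $\nu(Q_s\setminus W)\ge2^{d-1-n}$. Since $\kappa_d\le2^d$, Lemma 9(i) gives $\pi(\partial W)\ge2^{t-n-1}$. The ratio is at most $2^{n-t+1}$.

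**Background zero, which equals $g$.** The error is at most $|S|2^{-n}$. Any positive error forces a descent, of weight $2^{1-n}/n$. The ratio is at most $n|S|/2\le2^{d-1}$.

Therefore $\underline\beta_S\le2^{n-t+1}\le8\beta_\Gamma/(q-2)$. ∎

## E Hardness and the finiteness test

### E.1 Records built from clauses

Let $\mathcal C$ be a nonempty family of $s$-element subsets of $[n]$, where $2\le s<n$. Set

$$P=\varnothing,\qquad N=\{\varnothing,[n]\}\cup\{[n]\setminus C:C\in\mathcal C\}.$$

This record identifies $g\equiv0$. Let $\phi$ be the probability that a random mask meets every member of $\mathcal C$. The feasible set

$$W_1=\{[n]\}\cup\bigcup_{C\in\mathcal C}\downarrow([n]\setminus C)$$

has numerator $\phi-p^n$ in (7). Its boundary consists of the $n$ edges entering $[n]$. Hence

$$\beta_\Gamma\ge r:=p^{1-n}(\phi-p^n).$$

**Lemma 13 (Forced optimum).** *If $\phi-p^n>\frac n{n-s}p^s$, every optimal $W$ contains $W_1$. If also $\phi-p^n>\frac n{n-1}p$, then $\beta_\Gamma=r$.*

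*Proof.* The first condition says $r>\kappa_{n-s}$. Lemma 9(ii) then forces $W$ to contain the face below each $[n]\setminus C$.

The second condition says $r>\kappa_{n-1}$. Suppose an optimal $W$ contained $[n]\setminus\{i\}$. The faces $\{x:i\in x\}$ and $\{x:i\notin x\}$ would both have their tops in $W$. Adding Lemma 9(i) over them would bound the ratio by $\kappa_{n-1}<r$, a contradiction.

Thus all $n$ edges entering $[n]$ belong to $\partial W$. Since $W\supseteq W_1$, its ratio is at most $r$. ∎

### E.2 Proof of Theorem 5

Let $G$ have $k$ vertices and at least one edge. Write $I_G(z)=\sum_{I\text{ independent}}z^{|I|}$. Use the vertices and two new units $u,v$ as coordinates, so $n=k+2$. For each graph edge $ij$, put $\{i,j,u,v\}$ in $\mathcal C$.

A mask meets every clause exactly when it contains $u$ or $v$, or its absent graph vertices are independent. Therefore

$$\phi=1-\bar p^{\,2}+\bar p^{\,2}p^kI_G(\bar p/p)\ge p(2-p).$$

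Since $p(2-p)>p$, both conditions of Lemma 13 hold once $n$ exceeds a constant depending on $p$. We can ensure this by adding isolated vertices, each of which multiplies $I_G(z)$ by $1+z$.

The exact value $\beta_\Gamma=r$ consequently determines $I_G(\bar p/p)$. At $p=1/2$ it gives (6).

For general $p$, replace each vertex by a $j$-clique and each edge by a complete bipartite graph. The resulting polynomial is $I_G(jz)$. Interpolation from $j=1,\dots,k+1$ recovers $I_G(1)$. This counts the satisfying assignments of the monotone 2-CNF with one clause per edge, which is #P-hard (Valiant, 1979). ∎

### E.3 Proof of Theorem 6

There is a constant $c_0>0$ for which estimating the minimum vertex-cover size $\tau$ of a $k$-vertex graph within $c_0k$ is NP-hard. This follows from the constant gap for MAX-3SAT (Arora et al., 1998) and the standard reduction using one triangle per clause.

Given a graph with $k\ge4$ vertices and at least one edge, replace each vertex by a block of $k$ coordinates. Thus $n=k^2$ and $p=1/k^2$. For each edge, put the union of its two blocks in $\mathcal C$, so $s=2k$.

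A mask meets each block independently with probability $\xi=1-\bar p^{\,k}\in[p,1/k]$. It meets every clause exactly when the blocks it meets form a vertex cover. Using one minimum cover for the lower bound and a union bound for the upper bound gives

$$p^k\le\xi^\tau\le\phi\le2^k\xi^\tau. \tag{16}$$

In particular,

$$\phi-p^n\ge\phi/2>2p^{2k}\ge\frac n{n-s}p^s.$$

By Lemma 13, every optimum contains $W_1$ and has numerator at most $\phi$. Its boundary is nonempty, and every cube edge has weight at least $p^{n-1}/n$. Hence

$$\phi/2\le p^{n-1}\beta_\Gamma\le n\phi. \tag{17}$$

If $\widetilde\beta$ is within a factor $2^{\sqrt n}=2^k$ of $\beta_\Gamma$, then (16) and (17) imply

$$\left|\frac{\log(p^{n-1}\widetilde\beta)}{\log\xi}-\tau\right|=O\!\left(\frac{k}{\log k}\right).$$

This is below $c_0k$ for all sufficiently large $k$. ∎

### E.4 Proof of Proposition 7

The least and greatest monotone completions of a consistent record are

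$$\bigvee_{y\in P}\ \bigwedge_{i\in y}\mathbf1\{i\in x\}\qquad\text{and}\qquad\bigwedge_{z\in N}\ \bigvee_{i\notin z}\mathbf1\{i\in x\}.$$

Fragility is finite exactly when they coincide.

Conversely, take a monotone DNF and a monotone CNF. Constant functions can be handled directly. If a term is disjoint from a clause, the functions differ at that term. Otherwise let $P$ be the terms, and let $N$ be the complements of the clauses together with $\varnothing$. This record is consistent, and its least and greatest monotone completions are the given functions. Taking the DNF as $g$ completes the reduction. ∎

## F Relation to earlier work

**Fragility.** FINC supplies the coefficient, its full-lattice cut formulation, the finiteness criterion, and the background representation. Lemma 9(i) is a weighted form of the routing argument in its Appendix G. FINC also uses the method of Karp et al. (1989) to estimate the mass of a fixed reference. Here one sample must be accurate for every competitive completion, which is why Lemma 10 is needed.

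**Routing in the cube.** Briët et al. (2012) and Chakrabarty & Seshadhri (2024) relate directed routing to monotonicity and prove extremal bounds. Theorem 4 computes the optimum of an individual instance without listing the cube. The closest algorithmic precedent we know is Dvořák et al. (2010), who test connectivity of the undirected cube with $k$ deleted vertices in time $O(kn^3)$. The exchange step in Lemma 11 is the familiar lexicographic normal-form idea for commuting operations (Anisimov & Knuth, 1979).

**Sampling small cuts.** Kleinberg (2000) and Feige & Mahdian (2006) show that small samples detect or measure sets separated by few edges or vertices. Equation (13) is an elementary instance of their principle, and we claim no new concentration bound.

**Monotone repair and extension.** The bound on changed labels in Lemma 12 is due to Goldreich et al. (2000). We add its implicit implementation and the bound on the size of the resulting formula. Boros et al. (1997) compute best-fit monotone extensions by minimizing disagreement with the data. The calculation in Section 3.1 keeps every observed label and minimizes descents over the whole cube.
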